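# Weakly Supervised Binary Tagging from One Linking Rule with Independent Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Label models for weak supervision are usually identified by assuming that tagging rules err independently or that the tags form a Markov chain. We show that, for sequences with two tags, one *linking rule* can replace both assumptions, provided that its own errors are conditionally independent across positions. Such a rule votes only on whether adjacent tags agree. Its accuracy and propensity to vote may be unknown functions of the entire text, as long as the first exceeds one half and the second is positive. Unlabeled data then determine the joint law of the text, tagging votes, and true tags, up to swapping the tags, among all stationary ergodic processes that are not invariant under the swap. The tagging rules are arbitrary. For irreducible aperiodic finite-state processes of unknown size, the same holds when the linking noise depends on the true link instead of the text. With exponentially decaying correlations and a tagging rule that beats chance, we also prove polynomial sample bounds. For linking rules of constant accuracy and propensity, we find the minimax exponent for training a tagger.

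## 1 Introduction

Weak supervision replaces hand labels with the votes of noisy rules (Ratner et al. 2016). Its basic statistical question is when those votes determine the distribution of the true labels. The classical answer asks for three sources that are independent given the label (Dawid and Skene 1979; Allman, Matias, and Rhodes 2009). Rules for sequence tagging are far from this ideal. They share dictionaries, mislabel whole spans, and repeat a mistake whenever a name recurs.

Safranchik, Luo, and Bach (2020) added *linking rules*, which vote on whether neighboring elements have the same tag, and combined them with tagging rules in a linked hidden Markov model (HMM). Linking rules produced large gains in their experiments but play a passive role in their identifiability theorem. That proof first recovers the tag process from a tagging rule, using the Markov property, independent tagging errors, and generic parameters. The linking parameters are solved for afterward.

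In this paper, we show that linking rules are themselves a source of identifiability, and that they make a model of the tagging rules unnecessary. With two tags, a wrong tagging vote corrupts one position, whereas a wrong link reverses every tag inferred across it. Independent linking errors therefore cannot be explained as a modification of the tags without destroying all distinction between the two tags. Our contributions are:

- **Text-dependent noise.** One better-than-chance linking rule with conditionally independent errors and positive propensity identifies every stationary ergodic binary tag process that is not symmetric under swapping the tags. Its accuracy may depend arbitrarily on the text (Theorem 1). One tagging rule cannot do this, even with constant accuracy.
- **Link-dependent noise.** If the process is also irreducible, aperiodic, and finite-state, and both tags occur, the votes may instead follow any two distinct unknown distributions, one for equal tags and one for unequal tags. No bound on the number of states is needed (Theorem 2).
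- **Learning from short sequences.** Under exponential decay of correlations and quantitative versions of beating chance, maximum likelihood over a finite, well-specified class recovers tag probabilities at a polynomial rate, even with text-dependent noise (Theorem 3). With constant noise, carrying a distant tagging vote along the links attains the minimax exponent for agnostic learning (Theorem 4).

Several entity types are covered when there are linking rules specific to the types (Corollary 1).

## 2 Votes Carried along Links

Write $+1$ for the tag O and $-1$ for an entity token. The true link at position $t$ is $S_t=Y_{t-1}Y_t$. A linking vote $L_t$ is $+1$ for SAME, $-1$ for DIFF, and $0$ for an abstention. Multiplying a tag by consecutive linking votes gives a vote on a tag elsewhere in the sequence.

**Example 1.** Suppose a sentence $X$ is known to begin and end with O, so that $Y_0=Y_T=1$. Suppose also that the linking votes are independent given $(X,Y)$, with means $c_t(X)S_t$ for unknown $c_t(X)>0$. Then $A=L_1\cdots L_t$ and $B=L_{t+1}\cdots L_T$ are two votes on $Y_t$ that share no linking errors, and

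$$\frac{\mathbb E[A\mid X]\;\mathbb E[B\mid X]}{\mathbb E[AB\mid X]}=\mathbb E[Y_t\mid X]^2 .$$

All the unknown accuracies cancel. This is the triplet identity of weak supervision (Sala et al. 2019; Fu et al. 2020), with one rule supplying both noisy views.

Our theorems assume no known tags. An unreliable reference far away takes their place.

**Example 2.** A dictionary tags every occurrence of "Washington" as a person. Training on its votes teaches a tagger the same mistake. A vote made $k$ tokens away may be just as unreliable, but its correctness has little to do with the current word. Carrying that vote along $k$ links exchanges systematic error for random error.

## 3 Label Models with Unrestricted Tagging Rules

### Setup

Let $(X_t,Y_t)_{t\in\mathbb Z}$ be a stationary process with $Y_t\in\{\pm1\}$. The variable $X_t$ takes values in a standard Borel space and contains everything we observe at $t$ except the linking vote. It may include tokens, features, and any number of tagging votes. We call $X$ the *text*. We observe $(X,L)$ and never $Y$.

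The process is *oriented* if $(X,Y)$ and $(X,-Y)$ have different laws. It is enough that some tagging rule, with votes $\lambda_t\in\{-1,0,1\}$, beats chance on average: $\mathbb E[\lambda_0Y_0]>0$. The rule that always votes O qualifies whenever entities cover less than half of the tokens.

In both of our noise models, the votes $L_t$ are independent given $(X,Y)$. A linking rule is *text-dependent* if

$$L_t=\begin{cases} S_t&\text{with probability }\alpha_t\beta_t,\\ -S_t&\text{with probability }(1-\alpha_t)\beta_t,\\ 0&\text{with probability }1-\beta_t,\end{cases}\tag{1}$$

where $\alpha_t\in(1/2,1]$ and $\beta_t\in(0,1]$ are fixed measurable functions of the shifted text $(X_{t+s})_{s\in\mathbb Z}$. We write $c_t=\beta_t(2\alpha_t-1)$. Constant $\alpha$ and $\beta$ give the linking rule of a linked HMM.

A linking rule is *link-dependent* if $L_t$ has law $Q_+$ when $S_t=1$ and law $Q_-$ when $S_t=-1$, where $Q_+\ne Q_-$ are distributions on any finite set. This allows rules that only vote SAME or abstain. It also allows $L_t$ to be the joint output of many mutually dependent linking rules.

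### Identifiability

**Theorem 1.** *Let $(X,Y)$ and $(X',Y')$ be stationary, ergodic, and oriented, with text-dependent linking rules $L$ and $L'$. If $(X,L)$ and $(X',L')$ have the same law, then $(X',Y')$ has the law of $(X,Y)$ or of $(X,-Y)$.*

The proof is in Appendix A. A tagging rule known to beat chance fixes the sign. Unlabeled data then determine the conditional law of the tags given the text, the joint error distribution of the tagging rules, and the precision and recall of any tagger. There is no exceptional set of parameters, and no tag needs to be certain given the text.

The proof compares two explanations of the data through the running sum of $\log(c_t/c'_t)$. Orientation forces this sum to be tight, so its terms telescope by a theorem of Schmidt (1977). The remaining discrepancy enters votes from the left and from the right with opposite signs, and cancels as in Example 1.

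Call a process *finite-state* if $(X_t,Y_t)$ is a function of the state $W_t$ of a stationary, irreducible, aperiodic finite Markov chain, and both tags occur. For instance, the text may come from a language model with bounded context and positive token probabilities, with tags and tagging votes computed from bounded windows.

**Theorem 2.** *Suppose two oriented finite-state processes with link-dependent linking rules give the same law of $(X,L)$. Then $Q'_+=Q_+$, $Q'_-=Q_-$, and $(X',Y')$ has the law of $(X,Y)$ or of $(X,-Y)$. If the chains have $M$ and $M'$ states, agreement on sequences of $M+M'$ elements suffices.*

The proof is in Appendix B. We do not need to know which vote means SAME. The sign of an observable growth rate identifies $Q_+$, and its magnitude then identifies $Q_-$.

**Corollary 1.** *Let $(X,Y)$ be stationary and ergodic with any finite tag set, and let $Y^j_t=\chi_j(Y_t)\in\{\pm1\}$ for $j=1,\dots,J$. Suppose each $Y^j$ has a designated tagging rule that beats chance and a text-dependent linking rule, and that all linking votes are independent given $(X,Y)$. Within this class, the observed law determines the law of $(X,Y^1,\dots,Y^J)$.*

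One such linking rule per entity type therefore identifies the whole tag process. If entities of different types never touch, an ordinary linking rule is a linking rule for the entity indicator. It then identifies the law of the entity spans, which is the information a candidate generator is meant to provide.

### Parameter Estimation

Now consider $m$ independent sequences of length $T$, with an arbitrary distribution of texts. Stationarity is not needed here. A *candidate* assigns to each text $x$ a law for $Y$ and parameters $\alpha_t(x),\beta_t(x)$ in (1). Fix a tagging rule $\lambda$, constants $c_0,\gamma,\theta\in(0,1)$, and an integer $w\ge1$. A candidate is *regular* if, for every $x$,

1. $c_t(x)\ge c_0$ for all $t$;
2. $|\operatorname{Cov}(Y_s,Y_t\mid x)|\le\theta^{|s-t|}$ whenever $|s-t|>w$;
3. $\sum_{t\in I}\lambda_t(x)\,\mathbb E[Y_t\mid x]\ge\gamma w$ for every interval $I$ of $w$ positions.

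**Theorem 3.** *Let $\mathcal M$ be a finite set of regular candidates containing the true one. Let $\hat{\mathbb E}$ denote expectation under a candidate maximizing the likelihood of the linking votes given the texts. With probability at least $1-\delta$, for all $k\ge w$ and $k+2w\le t\le T-k-2w$,*

$$\mathbb E_X\Big|\hat{\mathbb E}[Y_t\mid X]-\mathbb E[Y_t\mid X]\Big|\le C\left(\theta^k+c_0^{-2k}\sqrt{\frac{\log(|\mathcal M|/\delta)}{m}}\right),$$

*where $C$ depends only on $c_0,\gamma,\theta,w$.*

The proof is in Appendix C. Error $\varepsilon$ at such positions thus takes $\operatorname{poly}(1/\varepsilon)\log(|\mathcal M|/\delta)$ sequences of length $O(\log(1/\varepsilon))$. This is a statistical guarantee, and we make no claim about the cost of maximizing the likelihood.

### Training Sequence Taggers

With constant $\alpha$ and $\beta$, a tagger can be trained without a label model. Let $X_t=(U_t,\lambda_t)$, where $U_t$ holds the features that the tagger reads and $\lambda_t$ is a tagging vote. For $\gamma,\theta\in(0,1)$, let $\mathcal P(\gamma,\theta)$ consist of the stationary processes with

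$$\mathbb E[\lambda_0Y_0]\ge\gamma,\qquad \mathbb E\Big|\mathbb E[\lambda_jY_j\mid U_0,Y_0]-\mathbb E[\lambda_0Y_0]\Big|\le\theta^{|j|}\quad(j\ne0).$$

The rule's error at a position may depend arbitrarily on the features and the tag at that position.

Let $\mathcal F$ be a class of $\pm1$-valued taggers of VC dimension $d\ge1$. The *excess error* of $\hat f$ is $\mathbb P(\hat f(U_0)\neq Y_0)-\inf_{f\in\mathcal F}\mathbb P(f(U_0)\ne Y_0)$. From each of $m$ independent sequences of length $T$, form the training label

$$\hat Y=L_2L_3\cdots L_{k+1}\,\lambda_{k+1},$$

and let $\hat f_k\in\mathcal F$ maximize the empirical mean of $f(U_1)\hat Y$. Put

$$\eta=\beta(2\alpha-1)^2,\qquad \kappa=\frac{\log(1/\theta)}{2\log(1/\theta)+\log(1/\eta)}.$$

**Theorem 4.** *Let the linking rule satisfy (1) with constant $\alpha,\beta$, and let $m\ge2d$. There is a constant $C=C(\gamma,\theta,\eta)$ such that:*

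*(a) If $k$ is the least positive integer with $(\theta^2\eta)^k\le d/m$, and $T>k$, then $\hat f_k$ has expected excess error at most $C(d/m)^\kappa$ on every process in $\mathcal P(\gamma,\theta)$.*

*(b) For every $T$ and every learner, some process in $\mathcal P(\gamma,\theta)$ gives expected excess error at least $C^{-1}(n\log^2n)^{-\kappa}$, where $n=mT/d$.*

The proof is in Appendix D. For $T>k$ of order $\log(m/d)$, the bounds agree up to logarithmic factors. The sample complexity is then $\tilde\Theta\big(d\,\varepsilon^{-2-\log\eta/\log\theta}\big)$, against $\Theta(d\,\varepsilon^{-2})$ for independent hand-labeled examples.

## 4 Ablation of the Assumptions

Each of the following changes destroys identifiability. None of these rules abstains.

**A tagging rule in place of the linking rule.** Let $X$ be constant and the tags i.i.d. with mean $\mu>0$. A tagging rule with independent errors and accuracy $\alpha$ gives i.i.d. votes with mean $\mu(2\alpha-1)$, so $\mu$ is not identified.

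**Dependent linking errors.** Multiply adjacent votes in the previous example. The result is a better-than-chance linking rule whose errors are 1-dependent, and $\mu$ is still not identified.

**No orientation.** Let $X$ be constant and $Y$ a symmetric Markov chain. The linking votes are i.i.d. with mean $(2\alpha-1)\mathbb E S_0$, so $\mathbb E S_0$ is not identified.

**Noise depending on both text and link.** If $Y_t=f(X_t)$, only one of $Q_\pm(\cdot\mid X)$ is used at each position. It can be a fair coin, which hides $f$. The noise models of Theorems 1 and 2 therefore cannot be merged without further restrictions.

**Periodicity in Theorem 2.** Let $X_t$ alternate between 0 and 1, with a random phase. Let $Y_t=1$ when $X_t=0$, and let the other tags independently equal $1$ with probability $p$. The true links come in equal pairs. For binary votes, write $q_\pm=Q_\pm(\text{SAME})$. The choices $(p,q_+,q_-)=(0.5,0.7,0.3)$ and $(0.8,0.6,0.1)$ both give each vote probability $0.5$ of being SAME, and each pair probability $0.29$ of being SAME twice. Their observed laws coincide.

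## 5 Related Work

**Label Models.** Safranchik, Luo, and Bach (2020) introduced linking rules and proved generic identifiability of linked HMMs by the method of Allman, Matias, and Rhodes (2009). Their theorem allows any number of tags and uses three elements. Ours use longer sequences and binary tags, and remove the Markov assumption, the model of the tagging rules, and genericity. Other label models allow a graph of dependencies among rules (Bach et al. 2017; Sala et al. 2019) or let a neural network predict rule accuracies from the text (Li et al. 2021). Nonparametric HMM theory allows arbitrary dependence among the votes at one position, but retains Markov tags and conditionally independent emissions (Gassiat, Cleynen, and Robin 2016; Alexandrovich, Holzmann, and Leister 2016).

**Unknown Noise.** When classification noise depends on both instance and label, three independent labels per instance are necessary and sufficient in general (Liu, Cheng, and Zhang 2023). Recent work likewise uses several conditionally independent annotators (Egami and Shin 2026), or two annotators whose noise is shared across populations (Hanada and Futami 2026, following Hui and Walter 1980). Gemelos, Sigurjónsson, and Weissman (2006) study denoising when an unknown discrete source and channel cannot be separated. Gassiat, Le Corff, and Lehéricy (2022) do separate them for dependent real-valued signals with additive noise independent of the signal. We know of no earlier result that identifies an otherwise unrestricted oriented ergodic label process from one source of unknown, text-dependent accuracy.

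**Pairwise Observations.** Globerson et al. (2015) and Foster, Reichman, and Sridharan (2018) recover a fixed labeling from edge and node observations that both have independent noise. Bao et al. (2022) learn decision boundaries from similarity labels. Wagner et al. (2022) estimate noise from the parity checks of a code by moment identities akin to Example 1. The observation that an independent weak predictor acts as random label noise, which underlies Theorem 4(a), is due to Blum and Mitchell (1998).

## 6 Conclusion

For oriented ergodic binary sequences, conditional independence of one linking rule's errors can replace all modeling of the tags and the tagging rules. The requirement is a real one: a linking rule that is a deterministic function of $X$ satisfies (1) only if it is perfect. Our results suggest that independence is especially valuable in sources that judge span boundaries. Which forms of dependence among linking errors preserve identifiability remains open.

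## A Proof of Identifiability for Text-Dependent Rules

We compare the conditional moments of the tags in the two models. The texts have the same law, so we regard all these moments as functions of one process $X$. Identities between them hold almost surely.

For finite $B\subset\mathbb Z$, put $Y_B=\prod_{t\in B}Y_t$ and $\mu_B=\mathbb E[Y_B\mid X]$, and define $\mu'_B$ likewise. Call $B$ odd or even according to its size. These moments determine the conditional law of $Y$, and swapping the tags multiplies $\mu_B$ by $(-1)^{|B|}$. Orientation therefore means that $\mathbb E|\mu_B|>0$ for some odd $B$.

For even $B=\{b_1<\dots<b_{2j}\}$, let $J(B)=\bigcup_i(b_{2i-1},b_{2i}]$, so that $Y_B=\prod_{t\in J(B)}S_t$. By (1),

$$\mathbb E\Big[\prod_{t\in J(B)}L_t\Bigm| X\Big]=\mu_B\prod_{t\in J(B)}c_t .$$

The left side is the same in both models. With $g_t=\log(c_t/c'_t)$, we get

$$\mu'_B=\mu_B\exp\Big(\sum_{t\in J(B)}g_t\Big)\qquad\text{for even }B.\tag{2}$$

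For a function $\psi$ of the text, $\psi_t$ denotes its value on the text shifted by $t$.

**Lemma 1.** *For finite $B,C$ and bounded $\psi$, the average of $\psi_t\,\mu_{B\cup(C+t)}$ over $1\le t\le n$ converges in $L^1$ to $\mu_B\,\mathbb E[\psi\mu_C]$. The same holds for $-n\le t\le-1$, and in the primed model.*

*Proof.* By the ergodic theorem, the averages of $\psi_tY_{C+t}$ converge in $L^1$ to $\mathbb E[\psi\mu_C]$. Multiply by $Y_B$ and condition on $X$. Only finitely many of the sets $C+t$ meet $B$, and they do not affect the limit. □

**Lemma 2.** *There is a measurable real function $H$ of the text with $g_t=H_t-H_{t-1}$.*

*Proof.* Schmidt's theorem states that if the partial sums of a strictly stationary real sequence $(g_t)$ have a tight family of laws, then $g_t=H_t-H_{t-1}$ almost surely, where $H_t$ is a fixed measurable function of the sequence shifted by $t$ (Schmidt 1977; see also Bradley 1995). It suffices to show that $h_n=g_1+\dots+g_n$ is tight.

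Choose an odd $B$ with $\gamma=\mathbb E|\mu_B|>0$, and fix $\varepsilon>0$. Put

$$V_n=\frac1\ell\sum_{i=1}^{\ell}\operatorname{sgn}(\mu_{B+n+i})\,Y_{B+n+i}.$$

By the ergodic theorem and stationarity, we can choose $\ell$ so that $\mathbb E|V_n-\gamma|\le\varepsilon\gamma^2/4$ for all $n$. Then $\mathbb E|V_0V_n-\gamma^2|\le\varepsilon\gamma^2/2$. By Markov's inequality, $\mathbb E[V_0V_n\mid X]\ge\gamma^2/2$ with probability at least $1-\varepsilon$.

Let $r=\ell+\max_{b\in B}|b|$ and $n>2r$. On the event just described, some set $D=(B+i)\cup(B+n+j)$ with $1\le i,j\le\ell$ has $|\mu_D|\ge\gamma^2/2$. Since $|\mu'_D|\le1$, equation (2) gives $\sum_{t\in J(D)}g_t\le\log(2/\gamma^2)$.

Because $B$ is odd, $J(D)$ contains the gap between the two copies of $B$. It differs from $(0,n]$ only within distance $r$ of $0$ or $n$. Hence, with probability at least $1-\varepsilon$,

$$h_n\le\log(2/\gamma^2)+R_0+R_n,\qquad R_n=\sum_{|t-n|\le r}|g_t|.$$

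The $R_n$ are finite and identically distributed, so some $K$ satisfies $\mathbb P(h_n>K)\le3\varepsilon$ for all $n>2r$. Enlarging $K$ handles the remaining $n$. Exchanging the two models gives the same conclusion for $-h_n$. □

**Lemma 3.** *There is a constant $\tau\neq0$ with $\mu'_B=\tau\mu_B$ for every odd $B$.*

*Proof.* For $B=\{b_1<\dots<b_j\}$, put $a_B=\sum_i(-1)^iH_{b_i}$. By Lemma 2, equation (2) reads $\mu'_B=e^{a_B}\mu_B$ for even $B$. For odd $B$ and $C$, it follows that

$$\mu'_{B\cup(C+t)}=\mu_{B\cup(C+t)}\times\begin{cases}e^{a_B}e^{-a_{C+t}}&\text{if }C+t\text{ lies to the right of }B,\\ e^{-a_B}e^{a_{C+t}}&\text{if }C+t\text{ lies to the left of }B.\end{cases}$$

Fix an odd $C$ with $\mathbb E|\mu'_C|>0$. Let $\psi=\operatorname{sgn}(\mu'_C)\mathbf 1\{|a_C|\le K\}$, with $K$ large enough that $\mathbb E[\psi\mu'_C]>0$. Multiply the display by $\psi_t$ and average over positive $t$, and separately over negative $t$. Apply Lemma 1 to the bounded functions $\psi$ and $\psi e^{\mp a_C}$, and take limits in probability. For every odd $B$, this gives

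$$\mu'_B=\zeta_+e^{a_B}\mu_B=\zeta_-e^{-a_B}\mu_B,\qquad \zeta_\pm=\frac{\mathbb E[\psi e^{\mp a_C}\mu_C]}{\mathbb E[\psi\mu'_C]}.$$

Taking $B=C$ shows that $\zeta_+$ and $\zeta_-$ are nonzero and have the same sign. Multiplying the two expressions gives $(\mu'_B)^2=\zeta_+\zeta_-\mu_B^2$. The lemma follows with $\tau=\operatorname{sgn}(\zeta_+)\sqrt{\zeta_+\zeta_-}$. □

*Proof of Theorem 1.* Take an odd $C$ with $\mathbb E|\mu_C|>0$, and let $\psi=\operatorname{sgn}(\mu_C)$. If $B$ is even, Lemma 3 gives $\mu'_{B\cup(C+t)}=\tau\mu_{B\cup(C+t)}$ for large $t$. Lemma 1 turns this into $\mu'_B\,\tau\,\mathbb E|\mu_C|=\tau\mu_B\,\mathbb E|\mu_C|$. So $\mu'_B=\mu_B$ for all even $B$.

Apply this equality to the even sets $C\cup(C+t)$ and average against $\psi_t$ once more. We obtain $\tau^2\mu_C\,\mathbb E|\mu_C|=\mu_C\,\mathbb E|\mu_C|$, so $\tau=\pm1$. Thus $\mu'_B=\tau^{|B|}\mu_B$ for every finite $B$, and $(X',Y')$ has the law of $(X,\tau Y)$. □

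*Proof of Corollary 1.* For $j=1,\dots,J$ in turn, apply Theorem 1 to $Y^j$ and $L^j$ with the enlarged text $(X,Y^1,\dots,Y^{j-1},L^{j+1},\dots,L^J)$. Its joint law with $L^j$ is known from the previous step. The enlarged process is ergodic, being a factor of the product of $(X,Y)$ with an i.i.d. sequence. Conditional independence preserves (1). The designated tagging rule gives orientation and forces $\tau=1$. □

## B Proof of Identifiability for Link-Dependent Rules

We show that a signed Perron root can be read from the observed law, and then recover $Q_\pm$ from it.

Let $y(i)$ be the tag of state $i$. Split the transition matrix as $A_++A_-$, where $A_+$ holds the transitions that preserve the tag. Both tags occur, so $A_-\ne0$. With $D=\operatorname{diag}(y(i))$, we have $DA_\pm D=\pm A_\pm$. For a real function $\phi$ of one vote, let $p(\phi)$ and $q(\phi)$ be its means under $Q_+$ and $Q_-$, and let $\rho(\phi)$ be the spectral radius of $|p|A_++|q|A_-$. Distinct probability vectors are linearly independent, so some $\phi_0$ has $p=1$ and $q=-1$.

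Let $u$ be a function of finitely many $(X_t,L_t)$ with $t\le0$. Let $v$ be a function of finitely many $(X_t,L_t)$ with $t\ge1$, and $v_n$ its shift by $n$. The observed law determines

$$F_n(u,v)=\mathbb E[u\,\phi(L_1)\cdots\phi(L_n)\,v_n].$$

**Lemma 4.** *If $pq\ne0$, then $\operatorname{sgn}(p)\rho(\phi)$ is the unique nonzero real $z$ such that $F_n(u,v)/z^n$ converges for all $u,v$ and has a nonzero limit for some $u,v$.*

*Proof.* If $z$ and $z'$ both have this property, then $(z/z')^n$ and $(z'/z)^n$ both converge, so $z=z'$.

By the Markov property, $F_n(u,v)=a^\top(pA_++qA_-)^nb$, where $a_i=\mathbb E[u\mathbf 1\{W_0=i\}]$ and $b_i=\mathbb E[v\mid W_0=i]$. The matrix $P=|p|A_++|q|A_-$ is primitive. By the Perron–Frobenius theorem, $P^n/\rho^n\to rl^\top$ with $r$ and $l$ strictly positive. If $pq>0$, then $pA_++qA_-=\operatorname{sgn}(p)P$. All the limits exist, and $u=v=1$ gives a nonzero one.

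If $pq<0$, then $pA_++qA_-=\operatorname{sgn}(p)DPD$. With $\pi$ the stationary distribution, the limit is

$$(a^\top Dr)(l^\top Db)=\mathbb E\big[uY_0\,r(W_0)\big]\;\mathbb E\big[vY_0\,l(W_0)/\pi(W_0)\big].\tag{3}$$

By orientation, there are an odd $B$ and a function $\psi$ of finitely many $X_t$ with $\mathbb E[\psi Y_B]=1$. Average $\psi_tY_{B+t}Y_0$ over a long interval of sufficiently negative $t$. By the ergodic theorem, the average can be made arbitrarily close to $Y_0$ in $L^1$.

Each $Y_{B+t}Y_0$ is a product of an even number of tags, and hence a product of distinct links $S_s$ with $s\le0$. Replace each such $S_s$ by $\phi_0(L_s)$. This gives an admissible $u$ with $\mathbb E[u\mid W]$ arbitrarily close to $Y_0$ in $L^1$. The first factor in (3) is then close to $\mathbb E\,r(W_0)>0$. The same construction with positive $t$ gives a $v$ that makes the second factor positive. □

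*Proof of Theorem 2.* By Lemma 4, $\operatorname{sgn}(p)\rho=\operatorname{sgn}(p')\rho'$ for all $\phi$ outside four hyperplanes. The linear functionals $p$ and $p'$ thus have the same sign almost everywhere, so they are positive multiples of each other. Both are given by probability vectors, so $Q_+=Q'_+$. By continuity, $\rho=\rho'$ everywhere.

The spectral radius of an irreducible nonnegative matrix strictly exceeds that of any different nonnegative matrix below it. Since $A_-\neq0$, the minimizers of $\rho$ on $\{p=1\}$ form exactly the set $\{p=1,q=0\}$. This set spans $\ker q$. The same holds in the primed model, so $\ker q=\ker q'$ and $Q_-=Q'_-$.

Replacing $S_t$ by $\phi_0(L_t)$ now recovers every moment $\mathbb E[\psi(X)\prod_{t\in J}S_t]$. The two models therefore have the same law of $(X,S)$, and Theorem 1 with $\alpha=\beta=1$ identifies the tag process.

For the last claim, the difference between the two probabilities of a word in the symbols $(X_t,L_t)$ is computed by a weighted automaton of dimension $M+M'$. Such an automaton vanishes identically if it vanishes on words shorter than its dimension (Paz 1971). These words fit in sequences of $M+M'$ elements. □

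## C Proof of the Estimation Bound

We first prove a stable version of Example 1 for a fixed text, and then apply the standard Hellinger argument for maximum likelihood.

**Lemma 5.** *Fix a text $x$ and two regular candidates whose laws for $L$ given $x$ are at total variation distance $\Delta$. Write $\mu_j=\mathbb E[Y_j\mid x]$ and $\mu'_j=\mathbb E'[Y_j\mid x]$. For $k,t$ as in Theorem 3, $|\mu_t-\mu'_t|=O(\theta^k+c_0^{-2k}\Delta)$.*

*Proof.* Implied constants depend only on $c_0,\gamma,\theta,w$. Put $\varepsilon=\theta^k+c_0^{-2k}\Delta$. We may assume that $\varepsilon$ is below a small constant, since otherwise the bound is trivial. Consider the windows

$$I_-=[t-k-w,\,t-k),\qquad I=[t,\,t+w),\qquad I_+=[t+k+w,\,t+k+2w).$$

Let $r_j=\prod_{i\le j}c_i/c'_i$. For $i<j$ in different windows, the two expectations of $L_{i+1}\cdots L_j$ differ by at most $2\Delta$. Dividing by $c'_{i+1}\cdots c'_j\ge c_0^{2k+3w}$ gives

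$$\mathbb E'[Y_iY_j\mid x]=\frac{r_j}{r_i}\,\mathbb E[Y_iY_j\mid x]+O(\varepsilon).\tag{4}$$

By condition 3, each window contains a position where $|\mu|\ge\gamma$. For two such positions, condition 2 gives $|\mathbb E[Y_iY_j\mid x]|\ge\gamma^2/2$, so (4) gives $r_j/r_i=O(1)$. Within a window, $r$ varies by a factor of at most $c_0^{-w}$, so this bound holds for all $i<j$ in different windows. Exchanging the candidates gives $r_i/r_j=O(1)$. Now (4) and condition 2 yield

$$\mu'_i\mu'_j=\frac{r_j}{r_i}\,\mu_i\mu_j+O(\varepsilon).\tag{5}$$

Choose $s\in I_-$ and $u\in I_+$ with $|\mu_s|,|\mu_u|\ge\gamma$. By (5), both $|\mu'_s|$ and $|\mu'_u|$ are bounded below. For $j\in I$, apply (5) to $(s,j)$ and $(j,u)$:

$$\mu'_j=a_j\mu_j+O(\varepsilon)=b_j\mu_j+O(\varepsilon),\qquad a_j=\frac{r_j\mu_s}{r_s\mu'_s},\quad b_j=\frac{r_u\mu_u}{r_j\mu'_u}.$$

Applying (5) to $(s,u)$ gives $a_jb_j=1+O(\varepsilon)$. Thus $a_j$ and $b_j$ both have the sign $\tau=\operatorname{sgn}(\mu_s\mu'_s)$, and $\tau\sqrt{a_jb_j}$ lies between them. Hence $\mu'_j=\tau\mu_j+O(\varepsilon)$ throughout $I$. Condition 3 holds on $I$ for both candidates, which excludes $\tau=-1$ when $\varepsilon$ is small. □

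*Proof of Theorem 3.* Let $\Delta(X)$ be the distance in Lemma 5 between a candidate and the truth. Their Hellinger affinity given $X$ is at most $1-\Delta(X)^2/2$. By Markov's inequality for the square root of the likelihood ratio, the candidate's likelihood reaches that of the truth with probability at most $\exp(-m\,\mathbb E\Delta^2/2)$. A union bound shows that the maximizer has $\mathbb E\Delta^2\le2\log(|\mathcal M|/\delta)/m$ with probability at least $1-\delta$. Average Lemma 5 over $X$ and apply the Cauchy–Schwarz inequality. □

## D Proof of the Minimax Rate

The upper bound balances the bias of a nearby vote against the noise of a long chain of links. The lower bound places all information about the best tagger at distance at least $k$ from every tagging vote. It rests on the following calculation.

**Lemma 6.** *Fix $Y_{t-k}$ and $Y_{t+k}$. Let the tags between them be independent and uniform, except that $Y_t$ has mean $b$ or $-b$, where $0\le b\le1/2$. The two resulting laws of $(L_{t-k+1},\dots,L_{t+k})$ have Kullback–Leibler divergence at most $16b^2\eta^k$.*

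*Proof.* Use the product reference measure that gives each vote the values $-1,0,1$ with probabilities $\beta/2,1-\beta,\beta/2$. Given the tags, the density of the votes is $\prod_s(1+(2\alpha-1)L_sS_s)$. Expand the product and average over the tags. A term survives only if it uses all or none of the links on each side of $t$. The two densities are therefore $1+aa'\pm b(a+a')$, where

$$a=(2\alpha-1)^k\,Y_{t-k}L_{t-k+1}\cdots L_t,\qquad a'=(2\alpha-1)^k\,L_{t+1}\cdots L_{t+k}Y_{t+k}.$$

The densities agree where $a+a'=0$. Elsewhere $aa'\ge0$, and both densities are at least $1/2$ because $|a+a'|\le1+aa'$. Under the reference measure, $\mathbb E(a+a')^2=2\eta^k$. The $\chi^2$ divergence, which bounds the Kullback–Leibler divergence, is thus at most $2\cdot4b^2\cdot2\eta^k$. □

*Proof of Theorem 4(a).* Let $c=\beta(2\alpha-1)$ and $\gamma_*=\mathbb E[\lambda_0Y_0]\ge\gamma$. Since $\mathbb E[\hat Y\mid X,Y]=c^kY_1\lambda_{k+1}Y_{k+1}$, every $f\in\mathcal F$ satisfies

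$$\big|c^{-k}\,\mathbb E[f(U_1)\hat Y]-\gamma_*\,\mathbb E[f(U_1)Y_1]\big|\le\theta^k.$$

On any $N$ points, the expected supremum of a Rademacher sum over a class of VC dimension $d$ is $O(\sqrt{dN})$ (Devroye and Lugosi 2001). The expected number of nonzero training labels is at most $m\beta^k$. By symmetrization and Jensen's inequality, the empirical means of $f(U_1)\hat Y$ have expected uniform deviation $O(\sqrt{d\beta^k/m})$.

The error of $f$ is $(1-\mathbb E[f(U_1)Y_1])/2$, so the expected excess error of $\hat f_k$ is at most

$$\gamma^{-1}\Big(\theta^k+O\big(\eta^{-k/2}\sqrt{d/m}\big)\Big).$$

The choice of $k$ gives $\theta^k=(\theta^2\eta)^{k\kappa}\le(d/m)^\kappa$ and $\eta^{-k/2}\sqrt{d/m}\le\theta^{k-1}\eta^{-1/2}$. □

*Proof of Theorem 4(b).* Fix an integer $k$, to be chosen below. Take three independent i.i.d. sequences: $U_t$ uniform on $d$ points shattered by $\mathcal F$, $Z_t$ Bernoulli with mean $(1-\gamma)/(2k)$, and $Z'_t$ Bernoulli with mean $1/(4k)$. Define

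$$G_t=\prod_{|s-t|<k}(1-Z_s),\qquad N_t=Z_tZ'_t\prod_{t-2k<s<t}(1-Z'_s).$$

Call $t$ *active* if $N_t=1$. Active positions are at least $2k$ apart. Union bounds give $\mathbb EG_0\ge\gamma$ and $\nu:=\mathbb EN_0\ge(1-\gamma)/(16k^2)$. Put $b=\theta^k/\nu$, which is at most $1/2$ for all $k\ge k_0(\gamma,\theta)$.

Let $\omega$ assign a sign to each of the $d$ points. Given $(U,Z,Z')$, let the tags be independent with means $bN_t\omega(U_t)$, and let $\lambda_t=G_tY_t$. Then $\lambda_tY_t=G_t$, and

$$\mathbb E\big|\mathbb E[G_j\mid U_0,Y_0]-\mathbb EG_0\big|=b\,|\operatorname{Cov}(G_j,N_0)|.$$

This is zero for $|j|\ge k$ and at most $b\nu=\theta^k$ otherwise, so the process belongs to $\mathcal P(\gamma,\theta)$. Also $\mathbb E[Y_0\mid U_0=u]=\theta^k\omega(u)$. The excess error of a tagger is therefore $\theta^k$ times the fraction of points at which it disagrees with $\omega$.

Compare two choices of $\omega$ that differ only at a point $u$. Setting the tag means outside $[1,T]$ to zero leaves the law of the data unchanged. After doing so, reveal to the learner $(U,Z,Z')$, all linking votes, and all tags outside the open blocks $(t-k,t+k)$ around active positions $t\in[1,T]$. These variables determine the data, since the tagging rule abstains inside the blocks.

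The blocks are disjoint and their endpoints are revealed. The joint law of $(U,Z,Z')$, the revealed tags, and the votes outside the blocks does not depend on $\omega$. Given these, the blocks are independent, and only those with $U_t=u$ differ between the two choices. The expected number of such blocks in the sample is $mT\nu/d=n\nu$. By Lemma 6, the divergence between the two laws of the data is at most

$$16\,n\nu b^2\eta^k\le\frac{256\,nk^2(\theta^2\eta)^k}{1-\gamma}.$$

Let $k\ge k_0$ be the least integer for which the right side is at most $1/2$. By Pinsker's inequality, the two laws are within total variation distance $1/2$. As in Assouad's method, when $\omega$ is uniformly random, any learner then errs at each point with probability at least $1/4$. Some $\omega$ thus gives expected excess error at least $\theta^k/4$.

Finally, $k=O(\log n)$, and minimality gives $(\theta^2\eta)^k=\Omega\big(1/(n\log^2n)\big)$. Hence $\theta^k=\Omega\big((n\log^2n)^{-\kappa}\big)$. □
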